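\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\CMP}{\mathsf{CMP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Analysis of the Coordinate-Wise Median with Predictions\\ in $\mathbb{R}^d$ with $\ell_p$ Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the coordinate-wise median with predictions (CMP), a strategyproof mechanism for placing one facility in $\R^d$, under the sum of $\ell_p$ distances.
Chan, Lin, and Wang (2026) determined its consistency and robustness exactly for $d=2$ and asymptotically as $d\to\infty$.
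We give a shorter, self-contained proof of both results for every $p\in[1,+\infty]$ and every confidence parameter $c\in[0,1)$.

All upper bounds come from one charging lemma, which reduces the problem to comparing the average lengths of two complementary parts of a fixed vector.
In the plane, this comparison takes one line for consistency and one linear identity for robustness.
In high dimensions, it is Jensen's inequality for a reweighted distribution.
The lower bounds use the equality case of H\"older's inequality and never require finding an optimal facility.
\end{abstract}

\section{Introduction}

In approximate mechanism design without money, a planner optimizes over data reported by self-interested agents and cannot use payments to make them truthful \cite{PT}.
The planner therefore uses a strategyproof rule and asks how much efficiency it loses.

\paragraph{Multi-Dimensional Facility Location.}
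The standard example is to place a facility so that the agents' total distance to it is small.
In $\R^d$ with $\ell_p$ distances, the coordinate-wise median is strategyproof.
Its approximation ratio in the plane is $2^{1-1/p}$ \cite{Meir,GH,Hastings}, and Gravin and Jia \cite{GJ} found its limiting ratio as $d\to\infty$, which is at most $3$.

\paragraph{Learning-Augmented Facility Location.}
Agrawal et al.\ \cite{Agrawal} gave the planner a prediction of the optimal location and introduced CMP, which counts the prediction as $cn$ extra reports.
They computed its ratio for correct predictions (\emph{consistency}) and for arbitrary predictions (\emph{robustness}) in the Euclidean plane.
Gravin and Jia \cite{GJ} gave bounds for Euclidean spaces of any dimension, and Chan, Lin, and Wang \cite{CLW} settled every $p$, both in the plane and as $d\to\infty$.
The planar and high-dimensional bounds of \cite{CLW} are obtained by solving two different auxiliary optimization problems.
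Yet every answer has the form $\|(1,\delta)\|_q$, where $q$ is the exponent conjugate to $p$.
This raises a question.

\begin{quote}
\emph{Can all of these guarantees be read off from one application of H\"older's inequality?}
\end{quote}

\subsection{Our Contributions}

We show that they can, and reprove Theorems 1--4 of \cite{CLW} in full.
The only outside tools are the triangle inequality, Jensen's inequality, and H\"older's inequality with its equality case.

\paragraph{Tight Bounds in Two Dimensions.}
Put the output at the origin and let $f$ be optimal.
Each agent splits $f$ as $P+Q$, where $P$ keeps the coordinates in which she lies on the same side as $f$.
Lemma~\ref{lem:charge} says that the ratio is at most $\|(1,\delta)\|_q$ if, on average, $P$ is at most $\delta$ times as long as $Q$.
For consistency, $Q$ may be measured in $\ell_1$, and the comparison holds coordinate by coordinate.
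For robustness, we observe that $\|P\|_p-\|Q\|_p$ is an odd function of two signs and is therefore linear in them.

This replaces the quadrant-by-quadrant estimates, the mass transfers, and the endpoint calculations of \cite[Lemmas 1 and 2]{CLW}.
Neither $p\in\{1,+\infty\}$ nor a zero coordinate of $f$ needs separate treatment.

\paragraph{Asymptotically Tight Bounds in High Dimensions.}
The same lemma applies in every dimension.
To compare $P$ with $Q$, we reweight each agent by $\|Q\|_p^p$ and apply Jensen's inequality, which directly produces the formula in the theorem.
This replaces the splitting of agents and the construction of a convex envelope in \cite[Lemmas 4 and 6]{CLW}.

For tightness in both settings, we use that the output on the hard instances is insensitive to the prediction.
We can thus supply a correct prediction without computing it.
This removes the gradient calculations in \cite[Lemma 3 and Theorem 4]{CLW} and the need to study the maximizer in \cite[Proposition 2]{CLW}.

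\subsection{Additional Related Work}

The theorems below are those of \cite{CLW}, and several ingredients of our proofs also have precedents.

\paragraph{Analyses without Predictions.}
Passing through $\ell_1$ is Meir's argument for $c=0$ \cite{Meir}.
Splitting $f$ by an agent's signs, and averaging the $p$-th power of the norm of one part, is due to Gravin and Jia \cite{GJ}.
Hastings \cite{Hastings} pairs agents in opposite quadrants, whose populations balance when $c=0$.
Our identity \eqref{eq:odd} exploits the same symmetry without needing that balance.
Our bound for $p=+\infty$ in high dimensions is essentially the factor-$3$ argument of \cite{Hastings}.

\paragraph{Analyses with Predictions.}
The pointwise estimate behind Lemma~\ref{lem:charge}(a) is the orthant inequality of \cite[Lemma 5]{CLW}, which adapts \cite{GJ}.
The norm inequality behind Lemma~\ref{lem:charge}(b) appears inside the proof of \cite[Lemma 1]{CLW}, where it is checked at the vertices of a rectangle and used in one quadrant.
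We prove both by one short argument and apply the second to every agent.
Our hard instances are versions of the three-location instances of \cite{GH,Agrawal,CLW} and the sparse instances of \cite{GJ,CLW}.
Finally, Lemma~\ref{lem:jensen} is in the spirit of classical moment bounds whose extremal distribution has two atoms, one at an endpoint \cite{Bennett}.

\section{Preliminaries}

\subsection{Settings}

There are $n$ agents at $x_1,\ldots,x_n\in\R^d$, and $X$ denotes the location of a uniformly random agent.
Dividing by $n$ does not affect ratios, so we write the social cost of $y\in\R^d$ as $\SC(y)=\E\|X-y\|_p$ and put $\OPT=\min_y\SC(y)$.
For vectors, inequalities, absolute values $|u|$, and maxima $u\vee v$ are taken coordinate-wise.

Throughout, $p,q\in[1,+\infty]$ satisfy $\frac1p+\frac1q=1$, with $\frac1\infty=0$.
H\"older's inequality states that $\langle w,u\rangle\le\|w\|_q\|u\|_p$.
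For every $u\ge0$, equality holds for some $w\ge0$ with $\|w\|_q=1$, which we call a \emph{dual vector} of $u$.
The same fact with $p$ and $q$ exchanged gives, for $\delta\ge0$,
\begin{align}
 \rho(\delta):=\|(1,\delta)\|_q=\max_{\substack{a,b\ge0\\(a,b)\ne0}}\frac{a+\delta b}{\|(a,b)\|_p}.
 \label{eq:rho}
\end{align}

\subsection{CMP Mechanism}

\begin{definition}[\cite{Agrawal,CLW}]
Let $c\in[0,1)$ and let $\widehat f\in\R^d$ be a prediction.
The mechanism $\CMP_c$ gives weight $\frac1n$ to each agent and weight $c$ to $\widehat f$, and outputs the lower weighted median in each coordinate.
This is the unique value with weight less than $\frac{1+c}2$ strictly below it and weight at most $\frac{1+c}2$ strictly above it.
\end{definition}

The \emph{ratio} of an instance with $\OPT>0$ is the social cost of the output divided by $\OPT$.
The robustness $\beta_{p,d}(c)$ is the supremum of the ratio over all finite profiles and all predictions.
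The consistency $\alpha_{p,d}(c)$ is the same supremum restricted to predictions that minimize $\SC$.
We treat the two together by setting
\begin{align*}
 \mu=\frac{1-c}2\ \text{ for consistency},\qquad
 \mu=\frac{1+c}2\ \text{ for robustness},\qquad
 r=\frac{\mu}{1-\mu}.
\end{align*}
Thus $r\le1$ for consistency and $r\ge1$ for robustness.
The definition has two immediate consequences.

\begin{itemize}
\item[(M1)] \emph{Suppose the output is the origin. Let $f$ be optimal, with $f=\widehat f$ in the case of consistency. Then $\Pr[X_jf_j>0]\le\mu$ for every $j$.}

This is trivial if $f_j=0$.
Otherwise, the side of zero containing $f_j$ has weight at most $\frac{1+c}2$, and in the case of consistency the prediction accounts for $c$ of it.

\item[(M2)] \emph{Suppose that $X_j\ge0$ always and $\Pr[X_j>0]\le\mu$. Let $\widehat f$ be arbitrary in the case of consistency, and let $\widehat f=0$ in the case of robustness. Then coordinate $j$ of the output is zero.}

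Indeed, the weight below zero is at most $c<\frac{1+c}2$, and in both cases the weight above zero is at most $\frac{1+c}2$.
\end{itemize}

\section{Tight Bounds in Two Dimensions}

We begin with the planar theorem.

\begin{theorem}[{\cite[Theorem 1]{CLW}}]\label{thm:planar}
For all $p\in[1,+\infty]$ and $c\in[0,1)$,
\begin{align*}
 \alpha_{p,2}(c)=\left\|\left(1,\frac{1-c}{1+c}\right)\right\|_q,
 \qquad
 \beta_{p,2}(c)=\left\|\left(1,\frac{1+c}{1-c}\right)\right\|_q.
\end{align*}
\end{theorem}

For $p=1$ these values are $1$ and $\frac{1+c}{1-c}$, and for $p=+\infty$ they are $\frac2{1+c}$ and $\frac2{1-c}$.
In our notation, both claims say that the worst ratio is $\rho(r)$.

\subsection{Upper Bounds}\label{subsec:upper}

The following setup is valid in any dimension.
Translate the output to the origin and take $f$ as in (M1).
Define random vectors $P$ and $Q$ by
\begin{align*}
 (P_j,Q_j)=
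 \begin{cases}
  (f_j,0),& X_jf_j>0,\\
  (0,f_j),& X_jf_j\le0.
 \end{cases}
\end{align*}
In the second case $|X_j-f_j|=|X_j|+|f_j|$, so in every coordinate
\begin{align}
 |X-f|=|X-P|+|Q|.
 \label{eq:split}
\end{align}
By (M1), we have
\begin{align}
 \E|P|\le\mu|f|,\qquad \E|Q|\ge(1-\mu)|f|,\qquad
 \E\|Q\|_p\ge\bigl\|\E|Q|\bigr\|_p\ge(1-\mu)\|f\|_p.
 \label{eq:means}
\end{align}

An agent's distance to the output is at most $\|X-P\|_p+\|P\|_p$.
The next lemma charges these two terms to the two parts of \eqref{eq:split}.

\begin{lemma}[Charging]\label{lem:charge}
Let $\delta\ge0$. Then $\SC(0)\le\rho(\delta)\SC(f)$ under either of the following conditions:
\begin{itemize}
\item[(a)] $\E\|P\|_p\le\delta\,\E\|Q\|_p$;
\item[(b)] $\E\|P\|_p\le\delta\,\E\|Q\|_1$, with $d=2$ and $\delta\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
For each agent, let $w$ be a dual vector of $|X-P|$.
In case (a), let $y$ be $\delta$ times a dual vector of $|Q|$, and in case (b), let $y=(\delta,\delta)$.
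Either hypothesis then reads $\E\|P\|_p\le\E\langle y,|Q|\rangle$.
The triangle inequality, \eqref{eq:split}, and H\"older's inequality give
\begin{align*}
 \E\|X\|_p
 \le\E\bigl[\langle w,|X-P|\rangle+\langle y,|Q|\rangle\bigr]
 \le\E\langle w\vee y,|X-f|\rangle
 \le\E\bigl[\|w\vee y\|_q\,\|X-f\|_p\bigr].
\end{align*}
So it suffices to check that $\|w\vee y\|_q\le\rho(\delta)$.
In case (a), $w\vee y$ consists of $d$ of the entries of $(w,y)\in\R^{2d}$, and $\|(w,y)\|_q=\|(1,\delta)\|_q$.
In case (b), either $w\vee y=w$, which has norm $1$, or one entry of $w\vee y$ equals $\delta$ and the other is at most $1$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:planar}]
For consistency, \eqref{eq:means} gives
\begin{align*}
 \E\|P\|_p\le\E\|P\|_1\le\mu\|f\|_1\le r\,\E\|Q\|_1.
\end{align*}
Since $r\le1$, Lemma~\ref{lem:charge}(b) applies with $\delta=r$.

For robustness, let $\sigma_j=1$ if $X_jf_j>0$ and $\sigma_j=-1$ otherwise, so that $\E\sigma_j\le2\mu-1$ by (M1).
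With $F=\|f\|_p$ and $D=|f_1|-|f_2|$, we have
\begin{align}
 \|P\|_p-\|Q\|_p=\frac{F+D}2\,\sigma_1+\frac{F-D}2\,\sigma_2,
 \label{eq:odd}
\end{align}
because both sides equal $\pm F$ at $\sigma=\pm(1,1)$ and $\pm D$ at $\sigma=\pm(1,-1)$.
Both coefficients are nonnegative, as $|D|\le F$.
Taking expectations, and then using $r\ge1$ and \eqref{eq:means}, we get
\begin{align*}
 \E\|P\|_p-\E\|Q\|_p\le(2\mu-1)F=(r-1)(1-\mu)F\le(r-1)\,\E\|Q\|_p.
\end{align*}
Hence Lemma~\ref{lem:charge}(a) applies with $\delta=r$.
\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of tightness in Theorem~\ref{thm:planar}]
By \eqref{eq:rho}, there are $a,b\ge0$ with $\|(a,b)\|_p=1$ and $a+rb=\rho(r)$.
For a large integer $k$, put $k$ agents at each of $(-a,0)$ and $(a,0)$, and $h=\lfloor2rk\rfloor\ge1$ agents at $(0,b)$.
The agents do not all coincide, so $\OPT>0$.

For robustness, predict the origin.
For consistency, predict any optimal point on the vertical axis.
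One exists because $\SC$ is convex and symmetric about this axis, so the midpoint of an optimum and its mirror image is optimal.

The first coordinate of the output is zero, since each side of zero has weight at most $\frac{k}{2k+h}<\frac12$.
The second is zero by (M2), since $\frac{h}{2k+h}\le\frac{r}{1+r}=\mu$.
The ratio is therefore at least
\begin{align*}
 \frac{\SC(0)}{\SC((0,b))}=\frac{2ka+hb}{2k},
\end{align*}
which tends to $a+rb=\rho(r)$ as $k\to\infty$.
\end{proof}

\section{Asymptotically Tight Bounds in High Dimensions}

We turn to arbitrary $d$. Write $s=\frac1p$ and define
\begin{align*}
 R(a)=\frac{a^s+(\mu-a)/(1-\mu)}{(1-a)^s},\qquad
 \Delta_p(\mu)=\sup_{0<a\le\mu}R(a),\qquad
 \Gamma_p(\mu)=\rho\bigl(\Delta_p(\mu)\bigr).
\end{align*}
For finite $p$, continuity makes $\Delta_p(\mu)$ the maximum of $R$ on $[0,\mu]$, as in \cite{CLW}.
For $p=1$, $R$ is constantly $r$.
For $p=+\infty$, we have $s=0$ and $\Delta_\infty(\mu)=\frac1{1-\mu}$.

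\begin{theorem}[{\cite[Theorems 2--4]{CLW}}]\label{thm:high}
For all $p\in[1,+\infty]$, $c\in[0,1)$, and $d\ge1$,
\begin{align*}
 \alpha_{p,d}(c)\le\Gamma_p\left(\frac{1-c}2\right),\qquad
 \beta_{p,d}(c)\le\Gamma_p\left(\frac{1+c}2\right).
\end{align*}
In each inequality, the left side converges to the right side as $d\to\infty$.
For $p=1$, equality holds for every $d$.
\end{theorem}

For $p=1$ the two bounds are $1$ and $\frac{1+c}{1-c}$, and for $p=+\infty$ they are $\frac{3+c}{1+c}$ and $\frac{3-c}{1-c}$.

\subsection{Upper Bounds}

The following scalar inequality supplies condition (a) of Lemma~\ref{lem:charge}.

\begin{lemma}\label{lem:jensen}
Let $p<+\infty$, and let $Z$ be a random variable taking finitely many values in $[0,1]$, with $\E Z\le\mu$.
Then $\E[Z^s]\le\Delta_p(\mu)\,\E[(1-Z)^s]$.
\end{lemma}

\begin{proof}
Define a random variable $Y$ in $[0,1)$ by $\Pr[Y=z]=(1-z)\Pr[Z=z]/\E[1-Z]$, and put $a=\E Y$.
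Then $0\le a\le\mu$, because
\begin{align*}
 1-a=\frac{\E[(1-Z)^2]}{\E[1-Z]}\ge\E[1-Z]\ge1-\mu.
\end{align*}
Let $g(z)$ be either $(1-z)^s$ or $1-z^s$, so that $g(1)=0$.
The quotient $g(z)/(1-z)$ equals, respectively,
\begin{align*}
 (1-z)^{s-1}\qquad\text{or}\qquad s\int_0^1\bigl(t+(1-t)z\bigr)^{s-1}\,dt.
\end{align*}
Since $s-1\le0$, both are nonnegative and convex on $[0,1)$.
Jensen's inequality yields
\begin{align*}
 \E[g(Z)]=\E[1-Z]\cdot\E\left[\frac{g(Y)}{1-Y}\right]\ge\theta\,g(a),
 \qquad\text{where }\theta=\frac{1-\mu}{1-a}.
\end{align*}
Using this for both choices of $g$, and noting that $\frac1\theta-1=\frac{\mu-a}{1-\mu}$, we conclude that
\[
 \frac{\E[Z^s]}{\E[(1-Z)^s]}\le\frac{1-\theta(1-a^s)}{\theta(1-a)^s}=R(a)\le\Delta_p(\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:high}]
Use the setup of Section~\ref{subsec:upper}.
If $f=0$, the output is optimal, so we may rescale to $\|f\|_p=1$.
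By Lemma~\ref{lem:charge}(a), it is enough to show that $\E\|P\|_p\le\Delta_p(\mu)\,\E\|Q\|_p$.

For finite $p$, let $Z=\|P\|_p^p$.
Then $\|P\|_p=Z^s$ and $\|Q\|_p=(1-Z)^s$, and (M1) gives $\E Z=\sum_j|f_j|^p\Pr[X_jf_j>0]\le\mu$.
So Lemma~\ref{lem:jensen} is the required inequality.
For $p=+\infty$, \eqref{eq:means} gives $\E\|P\|_\infty\le1\le\frac1{1-\mu}\E\|Q\|_\infty$.
\end{proof}

\subsection{Asymptotic Tightness}

\begin{proof}[Proof of tightness in Theorem~\ref{thm:high}]
Fix $a\in(0,\mu]$ and $t>0$.
For large $d$, let
\begin{align*}
 k=\lfloor ad\rfloor,\qquad h=\left\lfloor\frac{\mu-a}{1-\mu}\,d\right\rfloor,
\end{align*}
so that $1\le k<d$.
Take the vector whose first $k$ entries are $1+t$ and whose other entries are zero, and put one agent at each of its $d$ cyclic shifts.
Put $h$ further agents at $\one=(1,\ldots,1)$.
The shifts are distinct, so $\OPT>0$.
Predict any optimal point for consistency, and the origin for robustness.

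In each coordinate, $k+h$ of the $d+h$ agents are positive and the others are zero.
We have $k+h\le\mu(d+h)$, because $k+(1-\mu)h\le ad+(\mu-a)d=\mu d$.
By (M2), the output is the origin.
The ratio is thus at least
\begin{align*}
 \frac{\SC(0)}{\SC(\one)}
 =\frac{d(1+t)k^s+h\,d^s}{d\,\bigl\|\bigl(tk^s,(d-k)^s\bigr)\bigr\|_p}
 \ \xrightarrow{\ d\to\infty\ }\
 \frac{ta^s+R(a)(1-a)^s}{\bigl\|\bigl(ta^s,(1-a)^s\bigr)\bigr\|_p}.
\end{align*}
As $t$ varies, the vector $(ta^s,(1-a)^s)$ takes every direction in the open positive quadrant.
By \eqref{eq:rho} and continuity, the supremum of the limit over $t$ is $\rho(R(a))$, and its supremum over $a$ is $\Gamma_p(\mu)$.
Hence the worst ratio has limit inferior at least $\Gamma_p(\mu)$, and the upper bound gives convergence.

Finally, let $p=1$ and fix any $d$.
Consistency is at least $1$ by definition.
For robustness, put $k$ agents at the origin and $\lfloor rk\rfloor$ agents at $\one$, and predict the origin.
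The output is the origin by (M2), so the ratio is at least $\SC(0)/\SC(\one)=\lfloor rk\rfloor/k$.
This tends to $r=\frac{1+c}{1-c}$ as $k\to\infty$.
\end{proof}

\section{Conclusion}

We derived the consistency and robustness of CMP under $\ell_p$ distances from a single charging lemma.
The lemma accounts for the common form $\|(1,\delta)\|_q$ of the guarantees.
The parameter $\delta$ compares the two parts into which an agent splits the displacement from the output to the optimum.
It equals $\frac{\mu}{1-\mu}$ in the plane and $\Delta_p(\mu)$ in the high-dimensional limit.

We do not settle the question, raised in \cite{CLW}, of the exact guarantees for a fixed $d\ge3$.
The planar upper bound uses $d=2$ in only two places: the bound on $w\vee(\delta,\delta)$ in Lemma~\ref{lem:charge}(b), and the identity \eqref{eq:odd}.
These are the steps that an extension of this argument would have to replace.

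\paragraph{AI Use Statement.}
The proofs and the text of this paper were produced by an AI system. They have not been formally verified.

\end{document}
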